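# A NECESSARY AND SUFFICIENT FORM OF POLLARD'S CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pollard's central limit theorem for empirical processes requires a convergent entropy series and a square integrable envelope. Consider a countable class of square integrable functions, with bounded means, that satisfies his entropy condition relative to its smallest envelope $F$. This paper shows that such a class obeys the central limit theorem if and only if it is pregaussian and $t^2P\{F>t\}\to0$. More generally, one condition linking the entropy to the tail of the envelope makes every countable pregaussian class a Donsker class. For entropy bounds that grow at least geometrically, that condition cannot be weakened. The proof rests on a gaussian comparison inequality for independent, not necessarily identically distributed, observations.

*Mathematics subject classification*: primary 60F17; secondary 60B12, 60E15.

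*Keywords and phrases*: empirical process, uniform entropy, sparse class, pregaussian class, envelope, symmetrization, generic chaining.

## Introduction

In this paper I give necessary and sufficient conditions for the central limit theorem over countable classes that satisfy the entropy condition of Pollard (1982). I also show that, among entropy bounds growing at least geometrically, his condition is precisely the one that makes so simple an answer possible.

Let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ from $P$, and put $X_n=n^{1/2}(P_n-P)$. (Integrals are written as linear functionals, sets stand for their indicators, and $\mathbf P$ denotes both probability and expectation.) Let $\mathcal F$ be a class with envelope $F$, and let $h_j$ bound its uniform entropy at the relative scale $2^{-j}$. Pollard called the class *sparse* if

$$J=\sum_{j\ge0}2^{-j}h_j^{1/2}<\infty. \tag{1}$$

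He proved that a sparse class with $PF^2<\infty$ is a Donsker class. This replaced a tail condition of Dudley (1981) that involved a power of $\log t$.

Square integrability is still not necessary. For a class with bounded means, the two classical necessary conditions are that the gaussian limit exist with regular paths, and that the smallest envelope satisfy

$$t^2P\{F>t\}\to0\qquad\text{as }t\to\infty. \tag{2}$$

These two conditions are not sufficient in general. Pisier and Zinn (1978) showed that they suffice for random elements of $L^p$, $2<p<\infty$. Alexander (1987), in the result closest to mine, showed that they suffice for Vapnik–Červonenkis graph classes, whose covering numbers grow polynomially. Andersen, Giné, Ossiander and Zinn (1988) combined (2) with a local bracketing condition. Giné and Zinn (1984) and Talagrand (1987b) characterized the Donsker classes among pregaussian classes, but through further conditions on the empirical process itself. I know of no earlier result that covers all sparse classes.

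I shall show that the two conditions suffice for every countable sparse class (Corollary 6). This is one case of the Main Theorem (Theorem 5), which describes the trade between entropy and envelope whether or not (1) holds. Its converse part shows that, for geometrically growing bounds, the conclusion of Corollary 6 fails as soon as the series in (1) diverges. The converse concerns all classes with a given entropy bound; it does not characterize individual classes.

The difficulty is that an envelope satisfying only (2) splits the sample into about $\log n$ layers, according to the size of $F$, and these layers may all be equally important. Separate entropy bounds for the layers cannot be added. Instead I run one gaussian chain through all the layers, and use the entropy only to count the observations at which a link is unusually large. In a layer of $N$ points, the excess count at relative height $2^{-j}$ is at most about $\min(N,h_j)$, up to logarithms of $N/h_j$. Each term of (1) is then charged to essentially one layer.

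The resulting inequality (Theorem 13) holds for every sample size and allows an arbitrary penalty. It also improves the local maximal inequality of van der Vaart and Wellner (2011) at small radii.

## 2. Gaussian limits

All classes in this paper are countable, which is the case to which Pollard's separability assumption reduces his proof. The letter $C$ denotes a universal constant whose value may change. The *isonormal process* $W$ on $L^2(\mu)$ is the centred gaussian process with covariance $\mu(fg)$.

Let $\mathcal F\subset L^2(P)$ have bounded means, that is, $\sup|Pf|<\infty$. Take $\mu=P$. Write $[\delta]$ for the class of differences $f-g$ of members of $\mathcal F$ with $\|f-g\|<\delta$ in $L^2(P)$.

**1 DEFINITION.** Call $\mathcal F$ *pregaussian* if it is totally bounded in $L^2(P)$ and $\mathbf P\sup_{[\delta]}|W|\to0$ as $\delta\to0$. Call it a *Donsker class* if it is totally bounded and, for each $\eta>0$,

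$$\lim_{\delta\to0}\limsup_n\mathbf P\Big\{\sup_{[\delta]}|X_n|>\eta\Big\}=0. \tag{3}$$

For classes with bounded means these are the usual notions. The first says that the process $W(f-Pf)$ has a version with bounded, uniformly continuous paths. The second says that $X_n$ converges in distribution to that version under the uniform metric. A Donsker class is pregaussian, and $\sup_f|f|$ satisfies (2). See van der Vaart and Wellner (1996, Sections 1.5 and 2.1, and Lemma 2.3.9).

Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the observations, and put

$$Z(f)=\sum_{i=1}^n\sigma_if(\xi_i).$$

By symmetrization (Lemma 2.3.1 of the same book), $\mathbf P\sup|X_n|\le2n^{-1/2}\mathbf P\sup|Z|$ over any class.

I also need the majorizing measure theorem of Talagrand (1987a), in the form given in Chapter 2 of Talagrand (2014).

**2 THEOREM (Talagrand).** *Let $\mathcal F$ be a finite subset of $L^2(\mu)$. There are maps $\pi_s:\mathcal F\to\mathcal F$, with $\pi_0$ constant and $\pi_s$ taking at most $2^{2^s}$ values, such that for every $f$ in $\mathcal F$*

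$$\sum_{s\ge0}2^{s/2}\|f-\pi_sf\|\le C\,\mathbf P\sup_{\mathcal F}W.$$

## 3. The envelope condition

An envelope is a finite measurable function $F$ with $|f|\le F$ for all $f$ in $\mathcal F$. For a finite sequence $S$ of points, write $\|g\|_S^2=\sum_{x\in S}g(x)^2$.

**3 DEFINITION.** Finite numbers $h_j\ge1$, for $j\ge0$, form an *entropy bound* for $(\mathcal F,F)$ if, for each $j$ and $S$, the class can be covered by at most $\exp(h_j)$ closed $\|\cdot\|_S$-balls of radius $2^{-j}\|F\|_S$. The class is *sparse* if it has an entropy bound satisfying (1). A bound *grows geometrically* if $h_{j+1}\ge\lambda h_j$ for all $j$ and some $\lambda>1$.

I allow repetitions in $S$, as is needed when $S$ is a sample. I also allow centres outside $\mathcal F$, which changes the radius by at most a factor of two.

**4 DEFINITION.** For a finite measure $\mu$, put

$$F^*(s)=\inf\{a\ge0:\mu\{F>a\}\le s\},\qquad K_\mu(t)=\int_0^tF^*(s)\,ds.$$

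Write $K$ for $K_P$, and define

$$D(t)=t^{1/2}\sum_{j\ge0}2^{-j}K(h_j/t)\qquad\text{for }t>0.$$

The function $K_\mu$ is nondecreasing and concave, and $\mu(FA)\le K_\mu(\mu A)$. Also $K_{nP}(t)=nK(t/n)$. Condition (2) is equivalent to $F^*(u)=o(u^{-1/2})$, and to $K(u)=o(u^{1/2})$, as $u\to0$. If $\Lambda=\sup_t t(P\{F>t\})^{1/2}$, then $K(u)\le2\Lambda u^{1/2}$.

Roughly, $nK(h/n)$ is the sum of the $h$ largest values of $F$ in the sample. Thus $D(n)$ is what a class would contribute to $X_n$ if, at every scale $2^{-j}$, it could pick out any $h_j$ observations.

**5 MAIN THEOREM.**

(i) *Let $\mathcal F\subset L^2(P)$ be a countable class with envelope $F$ and entropy bound $\{h_j\}$. Suppose that*

$$D(t)\to0\qquad\text{as }t\to\infty. \tag{4}$$

*Then $\mathcal F$ is a Donsker class if and only if it is pregaussian.*

(ii) *Suppose that a geometrically growing sequence $h_j\ge1$ and a distribution for $F$ violate (4). Then, for the uniform distribution on $(0,1)$, there is a countable pregaussian class that is not a Donsker class, whose envelope has the given distribution and which has the given entropy bound.*

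Condition (4) implies $PF<\infty$, so the means in (i) are bounded. The proof occupies Sections 4 to 6. Here are some consequences.

**6 COROLLARY.** *Let $\mathcal F\subset L^2(P)$ be countable and sparse, with envelope $F$. If $\mathcal F$ is pregaussian and (2) holds, then $\mathcal F$ is a Donsker class. When the means are bounded and $F=\sup_f|f|$, these two conditions are necessary as well as sufficient.*

PROOF. Under (2), the $j$th term of $D(t)$ tends to zero and is at most $2\Lambda2^{-j}h_j^{1/2}$. Dominated convergence gives (4). Necessity was recalled in Section 2. ∎

If $PF^2<\infty$, then (2) holds, and a sparse class is pregaussian by the entropy bound of Dudley (1967). Corollary 6 therefore contains Pollard's theorem. It also contains the countable case of Alexander's, because Vapnik–Červonenkis graph classes are sparse relative to every envelope.

**7 COROLLARY.** *If $\{h_j\}$ grows geometrically and the series in (1) diverges, then some countable pregaussian class with this entropy bound has an envelope satisfying (2) but is not a Donsker class.*

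PROOF. Let $B(t)$ be the sum of those terms of (1) with $h_j\le t$. It is finite and increases to infinity. On $(0,1)$ define

$$\alpha(u)=\frac1{1+B(1/(2u))},\qquad F(u)=\alpha(u)u^{-1/2}.$$

The function $\alpha$ is nondecreasing and tends to zero at the origin, so (2) holds. For $h_j\le t$, integration of $F$ over $(h_j/2t,\,h_j/t)$ gives

$$K(h_j/t)\ge\tfrac12\,\alpha(1/2t)\,(h_j/t)^{1/2}.$$

Hence $D(t)\ge B(t)/(2+2B(t))$, and part (ii) of the Main Theorem applies. ∎

Lighter tails permit more entropy than (1) allows.

**8 COROLLARY.** *A countable pregaussian class is a Donsker class if either*

(i) *$PF^2<\infty$ and $\sum_j4^{-j}h_j<\infty$; or*

(ii) *$F$ is bounded and $h_j=o(4^j)$.*

PROOF. In both cases each term of $D(t)$ tends to zero. It is enough to make the sum over $j>m$ small, uniformly in $t$, by taking $m$ large.

For (i), replace $h_j$ by $\sum_{l\le j}2^{j-l}h_l$. This preserves the hypothesis and makes $h_{j+1}\ge2h_j$. Put $u_j=h_j/t$. Because $K(u)/u$ is nonincreasing, Hardy's inequality gives

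$$\sum_j\frac{K(u_j)^2}{u_j}\le2\sum_j\int_{u_j/2}^{u_j}\Big(\frac{K(u)}u\Big)^2du\le8PF^2.$$

By the Cauchy–Schwarz inequality, the sum over $j>m$ is at most $(8PF^2\sum_{j>m}4^{-j}h_j)^{1/2}$.

For (ii), suppose $F\le1$ and $h_j\le\varepsilon^24^j$ for $j>m$. The sum is then at most $t^{1/2}\sum_j2^{-j}\min(\varepsilon^24^j/t,1)\le4\varepsilon$. ∎

**9 EXAMPLE.** Let each observation be a pair $(x,y)$, with $x$ uniform on $(0,1)$. Let $\mathcal G$ be any countable class of functions of $y$ that is sparse with envelope $1$. For $0<\beta\le\frac12$ put $q(t)=t^{1/2}(\log(e/t))^\beta$, and consider the weighted functions

$$g(y)\{x\le t\}/q(t),\qquad g\in\mathcal G,\ t\in(0,1)\text{ rational}.$$

As products of members of $\mathcal G$ with members of a Vapnik–Červonenkis graph class, they form a sparse class with envelope $1/q(x)$. This envelope satisfies (2) but is not square integrable.

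The subclass with $2^{-k-1}<t\le2^{-k}$ has an envelope of $L^2$ norm $O(k^{-\beta})$. By Dudley's bound it is pregaussian, with $\mathbf P\sup|W|=O(k^{-\beta})$. By gaussian concentration, the expected supremum over all these subclasses beyond the $k$th tends to zero. The whole class is therefore pregaussian, and hence a Donsker class.

## 4. Counting large values

From here to the end of Section 5, the observations are independent but need not have the same distribution. Write $\mu$ for the sum of their distributions, and put $\ell(x)=1+\log(1+x)$.

Given $u>0$, a pair $f,g$ in $\mathcal F$ marks a point as *high* if $|f-g|>u$ there, and as *low* if $|f-g|\le u/2$. Other points stay unmarked. A family of such partial markings *shatters* a set if, for each of its subsets, some marking makes that subset high and the rest of the set low.

The entropy enters the proof only through the next lemma. It is the easy half of the relation between entropy and shattering studied by Rudelson and Vershynin (2006).

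**10 LEMMA.** *Let $a>0$ and $u=a2^{-j}$. A shattered subset of $\{F\le a\}$ has at most $16h_{j+4}$ points.*

PROOF. Let $S$ be such a set, with $m$ points. By Hoeffding's inequality, a given subset of $S$ lies within Hamming distance $m/4$ of at most a fraction $e^{-m/8}$ of all subsets. So there are at least $e^{m/8}$ subsets at mutual distances greater than $m/4$. The corresponding functions $|f-g|$ are more than $um^{1/2}/4$ apart in $\|\cdot\|_S$.

Cover $\mathcal F$ by $\exp(h_{j+4})$ balls of radius $2^{-j-4}am^{1/2}=um^{1/2}/16$. No two of the pairs $(f,g)$ can belong to the same ordered pair of balls. Thus $m/8\le2h_{j+4}$. ∎

The next lemma and its halving argument are due to Alon, Hanneke, Holzman and Moran (2021). I include the proof because it is essential that both logarithms involve the ratio $m/v$, and not $m$ alone.

**11 LEMMA.** *Suppose a nonempty family of partial markings of $m$ points shatters no set of more than $v$ points, where $v\ge1$. Then there is a collection $\mathcal B$ of subsets, with*

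$$\log|\mathcal B|\le2v\,\ell(m/v)^2,$$

*such that for each marking some member of $\mathcal B$ contains all its high points and none of its low points.*

PROOF. For $0<\rho\le1$, the number of subsets of size at most $v$ is bounded by $\rho^{-v}(1+\rho)^m$. With $\rho=v/(m+v)$ this is at most $\exp(v\ell(m/v))$.

For a subfamily $\mathcal S$, let $s(\mathcal S)$ be the number of sets it shatters. The empty set counts when $\mathcal S$ is nonempty. Let $\mathcal S_0$ and $\mathcal S_1$ consist of the members that mark a given point $x$ low and high, respectively. Neither shatters a set containing $x$. If both shatter $E$, then $\mathcal S$ shatters both $E$ and $E\cup\{x\}$. Hence

$$s(\mathcal S)\ge s(\mathcal S_0)+s(\mathcal S_1).$$

Fix a target marking, and visit the points in order, starting with $\mathcal S$ equal to the whole family. At each point guess the mark whose subfamily has the larger value of $s$, breaking ties by a fixed rule. If the target has the opposite mark, correct the guess and replace $\mathcal S$ by the opposite subfamily. Otherwise leave $\mathcal S$ unchanged.

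The target always remains in $\mathcal S$, and each correction at least halves $s(\mathcal S)$. So there are at most $L=v\ell(m/v)/\log2$ corrections. Their positions determine the final set of high guesses, which has the required property for the target. Since $v\le L\le2v\ell(m/v)$, the number of possible sets is at most

$$\exp(L\,\ell(m/L))\le\exp(2v\,\ell(m/v)^2).\qquad∎$$

Now I use the pairing from Section 4 of Pollard (1982), where he reports LeCam's remark that it does not require identical distributions. The one-sided comparison across a gap is modelled on the margin bounds of Bartlett (1998).

**12 LEMMA.** *Let $A\subset\{F\le a\}$ be measurable, with $\mu A\le N$. Put $u=a2^{-j}$ and $v=16h_{j+4}$. Then the nonnegative random variable*

$$V=\sup_{f,g\in\mathcal F}\Big(\#\{i:\xi_i\in A,\ |f-g|(\xi_i)>u\}-3\mu\big(A\{|f-g|>u/2\}\big)\Big)$$

*satisfies*

$$\mathbf PV\le16\min\big(N,\ v\,\ell(N/v)^2\big).$$

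PROOF. Taking $f=g$ shows that $V\ge0$. Clearly $\mathbf PV\le\mu A\le N$.

Let $\xi'_1,\dots,\xi'_n$ be an independent copy of the sample. By Jensen's inequality, $\mathbf PV$ can only increase if $\mu$ is replaced by the counting measure of this second sample. The joint distribution is unchanged if each pair $(\xi_i,\xi_i')$ is swapped, independently, with probability one half. Hold the $2n$ observations fixed, so that only the swaps are random.

Suppose $m$ of the observations lie in $A$. Coincident observations receive the same marks, so Lemma 10 shows that no more than $v$ of them can be shattered. Take $\mathcal B$ from Lemma 11. For $B$ in $\mathcal B$, let $T_B$ be the number of its members in the first sample minus three times the number in the second. The supremum to be bounded is at most $\max_BT_B$.

Each pair contributes an independent factor to the expectation of $\exp(T_B/2)$. That factor is $1$, or $(e^{1/2}+e^{-3/2})/2$, or $e^{-1}$, according as the pair has zero, one or two members in $B$. None of these exceeds $1$. Consequently the conditional expectation of $\max_BT_B$ is at most

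$$2\log|\mathcal B|\le4v\,\ell(m/v)^2.$$

Finally, $\ell^2$ is increasing and concave, $\mathbf Pm\le2N$, and $\ell(2x)\le2\ell(x)$. ∎

## 5. Comparison with the gaussian process

**13 THEOREM.** *Let $\xi_1,\dots,\xi_n$ be independent, with distributions summing to $\mu$. Let $\mathcal F\subset L^2(\mu)$ be countable, with envelope $F$ and entropy bound $\{h_j\}$. Let $W$ be isonormal on $L^2(\mu)$, and put*

$$R=\sum_{j\ge0}\sum_{r\ge0}2^{-j-r}(r+1)^3K_\mu(2^rh_j).$$

*Then, for every real function $\phi$ on $\mathcal F$,*

$$\mathbf P\sup_f\big(Z(f)+\phi(f)\big)\le\mathbf P\sup_f\big(CW(f)+\phi(f)\big)+CR.$$

I do not claim that the factor $(r+1)^3$ is optimal. The truncation of links in the proof follows Talagrand (2014) and Mendelson and Zinn (2006). The latter obtained a central limit theorem under pregaussian conditions alone, for a modified process in which the large parts of the links are discarded. Here those parts are kept, and Lemma 12 bounds them.

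PROOF. By monotone convergence I may assume that $\mathcal F$ is finite. Suppose first that $\phi=0$. Write $w=\mathbf P\sup W$, and take the maps $\pi_s$ from Theorem 2.

*The layers.* With $F^*$ defined from $\mu$, put $a_k=F^*(2^{k-1})$ for $k\ge0$, and

$$A_*=\{F>a_0\},\qquad A_k=\{a_{k+1}<F\le a_k\},\qquad A_{\ge s}=\bigcup_{k\ge s}A_k.$$

Then $\mu A_*\le\frac12$ and $\mu A_k\le2^k$. Only finitely many $a_k$ are positive, and I ignore the other layers, which are empty. Put

$$u_{kj}=a_k2^{-j},\qquad v_j=16h_{j+4}.$$

Let $V_{kj}$ be the variable of Lemma 12 for $A=A_k$, $a=a_k$ and $N=2^k$.

Stop the chain at step $k$ on the layer $A_k$. With $\Delta_s=\pi_sf-\pi_{s-1}f$, this gives the identity

$$f-\pi_0f=(f-\pi_0f)A_*+\sum_{k\ge0}(f-\pi_kf)A_k+\sum_{s\ge1}\Delta_sA_{\ge s}. \tag{5}$$

The first term contributes at most $2\sum_iF(\xi_i)A_*(\xi_i)$ to $Z$. That bound has expectation at most $2K_\mu(\frac12)\le2R$.

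Two elementary facts will be used for the other terms. Let $d$ be a difference of two members of $\mathcal F$. At a point of $A_k$ where $d\ne0$, the largest $u_{kj}$ strictly below $|d|$ is at least $|d|/2$. Also, at every point,

$$\sum_ju_{kj}\{|d|>u_{kj}/2\}\le4|d|. \tag{6}$$

*The ends of the chain.* For $d=f-\pi_kf$, these facts and the definition of $V_{kj}$ give

$$
\begin{aligned}
\sum_{\xi_i\in A_k}|d(\xi_i)|&\le2\sum_ju_{kj}\Big(3\mu\big(A_k\{|d|>u_{kj}/2\}\big)+V_{kj}\Big)\\
&\le24\,\mu(|d|A_k)+2\sum_ju_{kj}V_{kj}\\
&\le24\cdot2^{k/2}\|d\|+2\sum_ju_{kj}V_{kj}.
\end{aligned}\tag{7}
$$

*The small parts of the links.* At step $s$ there are at most $\exp(2^{s+1})$ possible links $\Delta$. Links of norm zero vanish almost surely on the sample. For each of the others put $\theta=2^{-s/2}\|\Delta\|$, and

$$Y=Z\big(\Delta A_{\ge s}\{|\Delta|\le\theta\}\big),\qquad M=\#\{i:|\Delta(\xi_i)|>\theta\}.$$

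Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\mathbf Pe^{Y/\theta}\le\exp(2^s)$. Since $\mu\{|\Delta|>\theta\}\le2^s$, we have $\mathbf Pe^M\le\exp(2^{s+1})$.

Let $U$ be the smallest nonnegative number such that, for every $s\ge1$ and every link at step $s$,

$$Y\le2^s\theta\,U=2^{s/2}\|\Delta\|\,U\qquad\text{and}\qquad M\le2^sU. \tag{8}$$

A union bound gives $\mathbf P\{U>t\}\le2\sum_{s\ge1}\exp((4-t)2^s)$. Hence $\mathbf PU\le C$.

*The large parts of the links.* Where $|\Delta|>\theta$ on $A_k$, the largest $u_{kj}$ below $|\Delta|$ exceeds $\theta/2$. The number of observations in $A_k$ at which $|\Delta|$ exceeds both $\theta$ and $u_{kj}$ can be bounded in two ways, by $M$ and by means of $V_{kj}$. It is therefore at most

$$3\mu\big(A_k\{|\Delta|>u_{kj}/2\}\big)+\min(2^sU,V_{kj}).$$

By (6),

$$\sum_{j:\,u_{kj}>\theta/2}u_{kj}\{|\Delta|>u_{kj}/2\}\le4|\Delta|\{|\Delta|>\theta/4\}\le16\Delta^2/\theta.$$

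The layers are disjoint, and $\|\Delta\|^2/\theta=2^{s/2}\|\Delta\|$. So

$$\sum_{\xi_i\in A_{\ge s}}|\Delta(\xi_i)|\{|\Delta(\xi_i)|>\theta\}\le96\cdot2^{s/2}\|\Delta\|+2\sum_{k\ge s}\sum_ju_{kj}\min(2^sU,V_{kj}). \tag{9}$$

*Summation.* Insert (7), (8) and (9) into (5). Theorem 2 bounds both $\sum_k2^{k/2}\|f-\pi_kf\|$ and $\sum_s2^{s/2}\|\Delta_s\|$ by $Cw$, uniformly in $f$. The function $\pi_0f$ does not depend on $f$, and $\mathbf PZ(\pi_0f)=0$. Thus

$$\mathbf P\sup Z\le Cw+2R+2\sum_{k,j}u_{kj}\,\mathbf P\Big(V_{kj}+\sum_{s=1}^k\min(2^sU,V_{kj})\Big). \tag{10}$$

Fix $k$ and $j$. Write $v=v_j$ and $z=\min(2^k,v\ell(2^k/v)^2)$. By Lemma 12, the last expectation in (10) is at most

$$Cz+C\sum_{s=1}^k\min(2^s,z)\le C\min\big(2^k,\ z\,\ell(2^k/z)\big)\le C\min\big(2^k,\ v\,\ell(2^k/v)^3\big).$$

Multiply by $a_k$ and sum over $k$. Since $2^ka_k\le4\int_{2^{k-2}}^{2^{k-1}}F^*$, the terms with $2^k\le v$ contribute at most $CK_\mu(v)$.

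For each $r\ge0$ there is one $k$ with $2^rv<2^k\le2^{r+1}v$. For that $k$,

$$a_k\le2^{1-k}K_\mu(2^{k-1})\le\frac{2K_\mu(2^rv)}{2^rv},$$

so its contribution is at most $C(r+1)^32^{-r}K_\mu(2^rv)$.

By concavity, $K_\mu(2^rv_j)\le16K_\mu(2^rh_{j+4})$. Multiplying by $2^{-j}$ and summing over $j$ turns (10) into

$$\mathbf P\sup Z\le C\,\mathbf P\sup W+CR. \tag{11}$$

*The penalty.* To pass to a general $\phi$, I use the tensorization of Liu (2025), as applied to gaussian comparison by van Handel (2025). Let $\hat f$ maximize $Z+\phi$, with a fixed rule for ties. Put $c=\mathbf P\phi(\hat f)$ and fix $\eta>0$.

Take $N$ independent copies of the experiment, on disjoint copies of the sample space. Let $\mathcal T$ consist of the tuples $(f_1,\dots,f_N)$ with $\sum_b\phi(f_b)\ge N(c-\eta)$, regarded as functions on the disjoint union. Covering each copy separately shows that $\mathcal T$ has entropy bound $Nh_j$. The function $K_\mu(t)$ becomes $NK_\mu(t/N)$, so $R$ becomes $NR$. By (11),

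$$
\begin{aligned}
\mathbf P\sup_{\mathcal T}\sum_bZ_b(f_b)&\le\mathbf P\sup_{\mathcal T}\sum_bCW_b(f_b)+CNR\\
&\le N\,\mathbf P\sup_f(CW+\phi)-N(c-\eta)+CNR.
\end{aligned}
$$

The tuple of maximizers belongs to $\mathcal T$ with probability tending to one. Because $\max_f|Z(f)|$ is square integrable, the left side is at least $N\,\mathbf PZ(\hat f)-o(N)$. Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. ∎

**14 COROLLARY.** *Let the observations have common distribution $P$, let $\mathcal F\subset L^2(P)$ be countable, and let $W$ be isonormal on $L^2(P)$.*

(i) *If $\mathcal F$ is sparse relative to $F=\sup_f|f|$, and $\Lambda=\sup_tt(P\{F>t\})^{1/2}$, then*

$$C^{-1}\big(\mathbf P\sup|W|+\Lambda\big)\le\sup_nn^{-1/2}\,\mathbf P\sup|Z|\le C\big(\mathbf P\sup|W|+J\Lambda\big).$$

(ii) *Suppose that $F\equiv1$, that $h_j=b2^{jp}$ with $b\ge1$ and $1<p<2$, and that $Pf^2\le\delta^2\le1$ on $\mathcal F$. Then*

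$$\mathbf P\sup|X_n|\le C_{b,p}\big(\delta^{1-p/2}+n^{1/2-1/p}\big).$$

PROOF. Apply Theorem 13 to $\mathcal F\cup(-\mathcal F)$, which has entropy bound $2h_j$.

In (i), $K_{nP}(t)\le2\Lambda(nt)^{1/2}$, which gives the upper bound. The finite dimensional central limit theorem gives the lower bound by $\mathbf P\sup|W|$. For the lower bound by $\Lambda$, take $n=\lceil1/P\{F>t\}\rceil$ and use Lévy's inequality:

$$2\,\mathbf P\{\sup|Z|>t\}\ge\mathbf P\{\max_iF(\xi_i)>t\}\ge1-e^{-1}.$$

In (ii), Dudley's bound gives $\mathbf P\sup|W|\le C_{b,p}\delta^{1-p/2}$. Also

$$\sum_j2^{-j}\min(2^rh_j,n)\le C_{b,p}2^{r/p}n^{1-1/p},$$

so $R\le C_{b,p}n^{1-1/p}$. ∎

In case (ii), the inequality of van der Vaart and Wellner (2011) has $\delta^{-p}n^{-1/2}$ as its second term. It gives a bound of order $\delta^{1-p/2}$ for $\delta\ge n^{-1/(2+p)}$. Corollary 14 extends that range to $\delta\ge n^{-1/p}$.

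## 6. Proof of the main theorem

*Part* (i). Every Donsker class is pregaussian. For the other direction, total boundedness is part of the hypothesis, so only (3) needs proof.

The class $[\delta]$ is symmetric. It has envelope $2F$ and entropy bound $2h_j$. Apply symmetrization, and then Theorem 13 with $\mu=nP$ and $\phi=0$. Observe that

$$2^{-r}\sum_j2^{-j}K_{nP}(2^rh_j)=n^{1/2}\,2^{-r/2}D(2^{-r}n).$$

With $W$ isonormal on $L^2(P)$, the result is

$$\mathbf P\sup_{[\delta]}|X_n|\le C\,\mathbf P\sup_{[\delta]}|W|+C\sum_{r\ge0}2^{-r/2}(r+1)^3D(2^{-r}n).$$

By (4) and the inequality $D(t)\le2t^{1/2}PF$, the function $D$ is bounded. The last sum therefore tends to zero as $n\to\infty$, by dominated convergence. The gaussian term tends to zero with $\delta$. This proves (3).

*Part* (ii). Let $P$ be uniform on $(0,1)$. Realize the given distribution by the nonincreasing function $F=F^*$, and set $F=0$ on $[1,\infty)$. Put $m_j=\lfloor h_j/\kappa\rfloor$, where $\kappa\ge1$ will be chosen to depend only on $\lambda$. The counterexample will be a subclass of the functions

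$$f=\tfrac13F\sum_{j\ge0}2^{-j}B_j,\qquad B_j\text{ a union of at most }m_j\text{ intervals}. \tag{12}$$

These functions have envelope $F$.

First check the entropy. Unions of $m\ge1$ intervals form a class of Vapnik–Červonenkis dimension $2m$. For every probability measure $Q$ and $0<\varepsilon\le1$, they therefore have an $\varepsilon$-net in $L^2(Q)$ of log-cardinality at most $Cm\log(2/\varepsilon)$ (Haussler 1995).

Given $S$, let $Q$ put mass proportional to $F^2$ on its points. To cover at scale $2^{-l}$, discard the terms of (12) with $j>l$, and approximate $B_j$ to within $4^{j-l}$ for $j\le l$. The error is at most $2^{-l}\|F\|_S$. The logarithm of the number of approximations is at most

$$C\sum_{j\le l}m_j(l-j+1)\le\frac C\kappa\,h_l\sum_{r\ge0}(r+1)\lambda^{-r}.$$

For large enough $\kappa$, this is at most $h_l$.

Next define

$$d_n=n^{-1/2}\sum_j2^{-j}\sum_{i\le m_j}F(8i/n).$$

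I claim that $\limsup d_n>0$. If (2) fails, then $\limsup n^{-1/2}F(8/n)>0$, and any one $j$ with $m_j\ge1$ proves the claim.

Suppose instead that (2) holds. Monotonicity of $F$ and concavity of $K$ give

$$\sum_{i\le m_j}F(8i/n)\ge\frac n8\Big(K\big(8(m_j+1)/n\big)-K(8/n)\Big)\ge\frac n8\Big(\kappa^{-1}K(h_j/n)-K(8/n)\Big).$$

Thus $d_n\ge D(n)/(8\kappa)-o(1)$. Since $D(t)\le2^{1/2}D(\lfloor t\rfloor)$ for $t\ge1$, the failure of (4) again proves the claim.

Choose $d>0$, integers $n_k\to\infty$, and integers $j_k$ such that the terms with $j\le j_k$ contribute more than $d$ to $d_{n_k}$. Put $\tau_k=1/(10n_k)$, and cut $[\tau_k,1)$ into $L_k$ equal cells. Let $\mathcal F_k$ be the finite class of functions (12) in which $B_j$ is a union of at most $m_j$ cells for $j\le j_k$, and is empty for $j>j_k$.

With $M_k=\sum_{j\le j_k}m_j$, we have

$$|\mathcal F_k|\le(L_k+1)^{M_k},\qquad\max_{\mathcal F_k}\|f\|^2\le F(\tau_k)^2M_k/L_k.$$

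By the usual bound for a maximum of gaussian variables, $L_k$ can be chosen so large that

$$\mathbf P\max_{\mathcal F_k}|W|\le2^{-k},\qquad n_k^{1/2}\max_{\mathcal F_k}\|f\|\le2^{-k}. \tag{13}$$

Let $\mathcal F$ be the union of the $\mathcal F_k$. It contains zero, it is totally bounded, and it has no accumulation point in $L^2(P)$ other than zero. The expected supremum of $|W|$ over $\bigcup_{l>k}\mathcal F_l$ is at most $2^{-k}$. Hence $\mathcal F$ is pregaussian.

Finally, take $n=n_k$, and write $\xi_{(1)}\le\dots\le\xi_{(n)}$ for the ordered sample. The probability that $\xi_{(1)}<\tau_k$ is at most $1/10$. For $8i<n$, an exponential bound on the binomial distribution gives

$$\mathbf P\{\xi_{(i)}>8i/n\}\le\exp\big(i-8i(1-e^{-1})\big)\le e^{-4i}.$$

So, with probability greater than one half, $\tau_k\le\xi_{(i)}\le8i/n$ for every $i$.

On that event, for each $j\le j_k$, let $B_j$ be the union of the cells containing the $\min(m_j,n)$ smallest observations. By (13), the resulting member $f$ of $\mathcal F_k$ satisfies

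$$X_n(f)\ge d/3-2^{-k},\qquad\|f-0\|\le2^{-k}.$$

Therefore (3) fails, and $\mathcal F$ is not a Donsker class. ∎
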